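# Recovering a Labeled Test Set from Positive-Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier is evaluated on positive and unlabeled data, individual performance measures can be corrected using the class proportions. We show that the test set itself can be recovered, and we determine the cost. From possibly noisy positives and unlabeled examples, we generate a ranked sequence of $k$ labels whose distribution is close in total variation to that of a fully labeled test set. Every rank-based estimator, confidence interval and test for labeled data then keeps its guarantee, up to that distance. A nearly linear number of examples suffices when the class-conditional score distributions have bounded likelihood ratio, with no smoothness assumption. For concave ROC curves the optimal number is $\Theta(k^2)$. For arbitrary classifiers it is $\Theta(k^3/\sqrt{\log\log k})$. The dependence on the noise level is optimal in all three cases, and the conversions run in polynomial time.

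## 1 Introduction

Much of what is reported about a scoring classifier is computed from one object: the true labels of a test set, sorted by score. This sequence determines the empirical ROC and precision-recall curves, the areas under them and the best F-measure. It also determines the usual error bars and significance tests for these quantities.

In positive-unlabeled learning the sequence is not observed. One has an unlabeled sample with a proportion $\alpha$ of positives, and a sample labeled positive in which the true proportion is $\beta>\alpha$. Jain, White, and Radivojac (2017) showed that the true ROC curve, precision-recall curve and area under the ROC curve (AUC) can be recovered from such data when $\alpha$ and $\beta$ are known. Their formulas correct population quantities, but do not restore the sampling distribution of a labeled evaluation. Each corrected statistic therefore needs its own error analysis, and corrected empirical curves must be repaired because they need not be monotone.

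A more basic question also remains: how much positive-unlabeled data can replace a labeled test set? The formulas divide by $\delta=\beta-\alpha$, which suggests that about $k/\delta^2$ examples replace $k$ labeled ones.

This paper answers the question for all rank-based evaluation procedures at once. We construct converters that turn positive-unlabeled data into a synthetic label sequence with nearly the correct distribution, and we prove lower bounds for every converter. For a small fixed error, the required sample sizes are as follows.

| Classifiers | Examples needed to replace $k$ labeled examples |
|---|---|
| Bounded likelihood ratio (Theorem 1) | $k/\delta^2$, up to a power of $\log k$ |
| Arbitrary (Theorem 2) | $\Theta\big(k^3/(\delta^2\sqrt{\log\log k})\big)$ |
| Concave ROC curve (Theorem 3) | $\Theta(k^2/\delta^2)$ |

The linear guess is thus nearly right when the classes overlap, and wrong by almost $k^2$ in general. The failure comes from score regions that contain almost only one class. Negatives of total mass $1/k$ inside positive regions are visible in a labeled test set, but detecting them without labels takes order $k^2$ examples. A converter must also put these negatives in the right places, and the label sequence can resolve about $k/\sqrt{\log\log k}$ places.

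## 2 Problem formulation

A scoring model is fixed and is evaluated on data that were not used to train it. Let $f_1$ and $f_0$ be the distributions of its score on positives and negatives. We assume that they have no atoms, which random tie-breaking ensures, and use the same symbols for their densities. The unlabeled sample $X$ and the labeled sample $X_1$ each contain $N$ independent scores, drawn respectively from
$$f=\alpha f_1+(1-\alpha)f_0,\qquad g=\beta f_1+(1-\beta)f_0 .$$
Here $0<\alpha<\beta\le1$ and $\delta=\beta-\alpha$. Clean positives correspond to $\beta=1$.

A *labeled test set* consists of $k$ independent pairs $(s,y)$ with $\Pr(y=1)=\alpha$ and $s\sim f_y$. Its *word* is the element of $\{0,1\}^k$ that lists the labels in increasing order of score.

A *converter* is a randomized map from $(X_1,X)$ to $\{0,1\}^k$. It may use $\alpha$ and $\beta$; estimated proportions are treated in Section 3.5. Its *error* is the total variation distance between the law of its output, over both the data and its own randomness, and the law of the true word. For a class $\mathcal C$ of pairs $(f_1,f_0)$, let $N_{\mathcal C}(k,\varepsilon)$ be the least $N$ for which one converter has error at most $\varepsilon$ throughout $\mathcal C$.

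Applying any procedure to the converted word instead of the true word changes the probability of each event by at most $\varepsilon$. For example, a 95% confidence interval for the true area under the precision-recall curve keeps coverage at least $0.95-\varepsilon$. Conversely, suppose no converter has error at most $\varepsilon$ on a finite class. By the randomization criterion of Le Cam (1964), some decision problem with loss in $[0,1]$ then has Bayes risk larger by at least $\varepsilon$ with the positive-unlabeled data than with the word. All our lower bounds use finite classes.

Throughout, $c$, $C$ and implied constants depend only on $\alpha$ unless stated otherwise, and $k$ exceeds a constant depending on $\alpha$. All bounds are uniform in $\beta$. We set $\varepsilon_0=10^{-8}$. This value is not optimized and matters only for the lower bounds.

## 3 Methods

We first describe the converter. We then analyze it for overlapping classes, where the argument is shortest, before turning to arbitrary classifiers.

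### 3.1 The converter

**Pooling.** Toss $N$ fair coins $z$. For each, take an unused score from $X_1$ if $z=1$ and from $X$ otherwise. This gives independent triples $(s,y,z)$ in which the class $y$ is hidden, $\Pr(y=1)=\pi=(\alpha+\beta)/2$, and $z$ is independent of $s$ given $y$. The probabilities $b_y=\Pr(z=1\mid y)$ satisfy
$$b_1=\frac{\beta}{2\pi},\qquad b_0=\frac{1-\beta}{2(1-\pi)},\qquad b_1-b_0=\frac{\delta}{4\pi(1-\pi)}\ge\delta .$$
Write $p_y(s)=\Pr(y\mid s)$. We use the unbiased label weights of Natarajan et al. (2013), $\phi_1(z)=(z-b_0)/(b_1-b_0)$ and $\phi_0=1-\phi_1$, for which
$$\mathbb E[\phi_y(z)\mid s]=p_y(s),\qquad |\phi_y|\le1/\delta .$$

For $\varepsilon\ge e^{-k}$, it suffices to generate the word of $K=16k$ pooled pairs $(s,y)$ with error $\varepsilon/2$. Indeed, keep every 0 and keep each 1 with probability $\alpha(1-\pi)/(\pi(1-\alpha))$. The surviving examples are independent with prior $\alpha$, and each example survives with probability $(1-\pi)/(1-\alpha)\ge1/2$. At least $k$ survive except with probability $e^{-6k}$, and a random $k$ of them form the required word.

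**Algorithm 1** (parameters $n$, $m$ and $J\le m$; it uses fewer than $K+n(m+1)$ pooled observations).

1. Set aside $K$ scores as *placeholders*.
2. Sort $n(m+1)-1$ other observations and use every $(m+1)$-th score as a boundary. This gives $n$ cells with $m$ observations each.
3. In each cell, count the placeholders, say $j$. If $j=0$ or $j>J$, output $j$ zeros. Otherwise form $j$ disjoint random groups of $m'=\lfloor m/j\rfloor$ observations, and compute for each $w\in\{0,1\}^j$
$$\hat P(w)=(m')^{-j}\sum\ \prod_{i=1}^j\phi_{w_i}(z_{(i)}).$$
The sum is over all choices of one observation from each group, and $z_{(1)},\dots,z_{(j)}$ are their coins in score order. Output $w$ with probability proportional to the positive part $\hat P(w)_+$.
4. Concatenate the outputs of the cells.

Each $\hat P(w)$ can be computed in one pass through the cell, by dynamic programming over the set of groups already used. After sorting, the algorithm takes $O(4^JN)$ arithmetic operations.

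**Reduction to one cell.** The probability mass $\lambda$ of a cell has the $\mathrm{Beta}(m+1,(n-1)(m+1))$ distribution. Hence, for integers $1\le u\le m+1$,
$$\mathbb E\lambda^u\le(2/n)^u,\qquad \Pr(j\ge u)\le\binom Ku\mathbb E\lambda^u\le\Big(\frac{2eK}{nu}\Big)^u. \tag{1}$$

Condition on the boundaries and the placeholder counts. The observations in each cell, taken in random order, are independent draws from that cell, and different cells are independent. Both the output and the true word of the placeholders are then concatenations of independent pieces. The total error is therefore at most the expected sum of the errors in the cells.

Within a cell, a quantile transformation makes $s$ uniform on $[0,1]$, so that a labeled example has law $\mu(ds,y)=p_y(s)\,ds$. A word $w$ of any length $l$ has probability $P(w)=l!\,I(w)$ among words of that length, where
$$I(w)=\int_{0<s_1<\dots<s_l<1}\ \prod_i p_{w_i}(s_i)\,ds .$$
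We have $\sum_w\hat P(w)=1$ and $\mathbb E\hat P=P$. Normalizing $\hat P_+$ moves $\hat P$ by $2\sum_w\hat P(w)_-$ in $\ell_1$. Thus the error in a cell with $1\le j\le J$ is at most
$$\Delta_j=\sum_w\mathbb E\,\hat P(w)_- . \tag{2}$$
Fluctuations of $\hat P$ cost nothing unless they make it negative.

Let $a_w^{(u)}$ be the probability that $j$ examples have word $w$, as a function of the values of $u$ specified examples. Put
$$A(w)=\sum_{y\in\{0,1\}}\big\|a^{(1)}_w(\cdot,y)\big\|_{L^2[0,1]},\qquad \tau_j=\frac{5j^{3/2}}{\delta\sqrt m}.$$

**Lemma 1.** *We can write $\hat P(w)-P(w)=\sum_{u=1}^jT_u(w)$ so that, for all $r\ge2$,*
$$\|T_u(w)\|_r\le(\tau_j\sqrt r)^u\sup a_w^{(u)},\qquad \|T_1(w)\|_2\le\tau_j\,j^{-1/2}A(w).$$

*Proof.* This is a Hoeffding (1948) decomposition. Associate with each observation the signed measure $\zeta$ that puts mass $\phi_y(z)$ at $(s,y)$ for $y=0,1$. Then $\mathbb E\zeta=\mu$, and $\zeta-\mu$ has total absolute mass at most $3/\delta$. Let $\hat\mu_i$ be the average of $\zeta$ over group $i$. The value $\hat P(w)$ is the mass that $\hat\mu_1\otimes\dots\otimes\hat\mu_j$ gives to the event that the word is $w$.

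Expand $\hat\mu_i=\mu+(\hat\mu_i-\mu)$, and let $T_u$ collect the at most $j^u$ terms with $u$ centered factors. Each term is an average, over one observation from each of $u$ groups, of the integral of $a_w^{(u)}$ against $\bigotimes(\zeta-\mu)$. This integral is bounded by $(3/\delta)^u\sup a^{(u)}_w$ and has conditional mean zero in each observation.

Martingale differences satisfy $\|\sum_iD_i\|_r^2\le(r-1)\sum_i\|D_i\|_r^2$ for $r\ge2$ (Rio 2009). Applying this once per group bounds each term by $(3\sqrt{r/m'}/\delta)^u\sup a_w^{(u)}$ in $L^r$. Since $m'\ge m/(2j)$, the first claim follows. For the second, independence gives $\mathbb ET_1^2\le(j/m')A(w)^2/\delta^2$. ∎

### 3.2 The case of overlapping classes

**Theorem 1.** *Let $\Lambda\ge2$, and let $\mathcal C$ consist of all pairs with $1/\Lambda\le f_1/f_0\le\Lambda$. For $e^{-k}\le\varepsilon\le\varepsilon_0$,*
$$\frac{ck}{\delta^2}\le N_{\mathcal C}(k,\varepsilon)\le\frac{k}{\delta^2}\Big(\log\frac k\varepsilon\Big)^{C\log\Lambda}.$$

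Words can be exponentially unlikely, so we need $\hat P(w)$ to have small relative error. The next lemma provides this even when the posterior oscillates arbitrarily.

**Lemma 2.** *Suppose $p_0,p_1\ge t$. If $v'$ is obtained by deleting one letter from a word $v$ of length $l$, then $P(v')\le l\,t^{-2-\log_2l}P(v)$.*

*Proof.* Choose nested segments of $v$ of lengths $1,2,4,\dots,U$, with $l/2<U\le l$, the first being the deleted letter. Let $I_u$ be the value of $I$ after deleting the segment of length $u$, and let $I_0=I(v)$.

Fix $2u\le U$. Let $\kappa$ be the measure, with density $\prod p_{v_i}(s_i)$, on the ordered positions of the letters outside the segment of length $2u$. Let $x$ be the length of the gap that these positions leave for the segment. Then
$$I_{2u}=\int d\kappa,\qquad I_u\le\int\frac{x^u}{u!}\,d\kappa,\qquad I_0\ge t^{2u}\int\frac{x^{2u}}{(2u)!}\,d\kappa .$$
Cauchy–Schwarz gives $I_u^2\le(2/t)^{2u}I_0I_{2u}$. Equivalently, $R_u=(I_u/I_0)^{1/u}$ satisfies $R_u\le(2/t)R_{2u}$.

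Since $I_U\le1/(l-U)!$ and $I_0\ge t^l/l!$, we have $R_U\le l\,t^{-2}$. Therefore $P(v')/P(v)=R_1/l\le(2/t)^{\log_2l}\,t^{-2}$. ∎

*Proof of Theorem 1.* The lower bound is in the Appendix. For the upper bound, the assumption gives $p_0,p_1\ge t:=\min\{\alpha,(1-\alpha)/2\}/\Lambda$. Take
$$n=K,\quad J=\lceil\log_2(8K/\varepsilon)\rceil,\quad D=Jt^{-2-\log_2J},\quad m=\lceil225J^6D^2/\delta^2\rceil .$$

Let $j\le J$. If $j$ examples have word $w$, then any $j-u$ of them have a word obtained from $w$ by $u$ deletions. Lemma 2 therefore gives $a_w^{(u)}\le(JD)^uP(w)$. Our choice of $m$ ensures $\tau_j\sqrt J\cdot JD\le1/3$, so Lemma 1 with $r=J$ yields
$$\|\hat P(w)-P(w)\|_J\le P(w)/2 .$$
Because $\hat P_-\le|\hat P-P|^J/P^{J-1}$, Equation 2 gives $\Delta_j\le2^{-J}$. By Equation 1, also $\Pr(j>J)\le2^{-J}$. The total error is at most $2K2^{-J}\le\varepsilon/4$, and $N\le K(m+2)$ has the stated size. ∎

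The result extends to unbounded likelihood ratios with light tails. Suppose the ratio leaves $[1/\Lambda,\Lambda]$ with probability at most $\omega$ under each class. Truncating $p_1$ to $[t,1-t]$, with $b_0,b_1$ unchanged, alters the law of each triple by at most $\omega$. The analysis of Algorithm 1 does not use the mean of $p_1$, so the same converter has error at most $\varepsilon+2N\omega$. For two fixed Gaussian score distributions of equal variance, $\log\Lambda=O(\sqrt{\log k})$ gives $\omega\le k^{-4}$. For fixed $\delta$, error $O(1/k)$ is then achieved with $N=k^{1+o(1)}$.

### 3.3 The case of an arbitrary classifier

**Theorem 2.** *Let $\mathcal C$ be the class of all pairs $(f_1,f_0)$. For $1/k\le\varepsilon\le\varepsilon_0$,*
$$N_{\mathcal C}(k,\varepsilon)=\Theta\!\left(\frac{k^3}{\delta^2\varepsilon^2\sqrt{\log\log k}}\right).$$
*Algorithm 1 attains this bound. The lower bound holds even if $f$ is known exactly, that is, with unlimited unlabeled data.*

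Without overlap, some words are nearly impossible and their estimates are often negative. Call a word of length $j$ *rare* if $P(w)<j^{-4j}$. The upper bound rests on the fact that rare words contribute less noise than the general bound allows.

**Lemma 3.** *For every $\mu$ and $j\ge1$, $\sum_wA(w)\le2\sqrt j$. For $j\ge2$ and an absolute constant $C$,*
$$\sum_{w\text{ rare}}A(w)\le C\sqrt j\,(\log j)^{-1/4}.$$

*Proof.* The function $a^{(1)}_w(s,y)$ is the probability of obtaining $w$ by inserting $(s,y)$ among $j-1$ random examples. Fix those examples and $y$. As $s$ varies, at most $j$ words arise, on sets that partition $[0,1]$. The square roots of the measures of these sets sum to at most $\sqrt j$.

By Minkowski's inequality, the part of $a^{(1)}$ coming from any event $\mathcal E$ about the $j-1$ examples contributes at most
$$2\sqrt j\,\Pr(\mathcal E) \tag{3}$$
to $\sum_wA(w)$. This proves the first claim.

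For the second, let $e_i=i\bmod2$. Cut $[0,1]$ from left to right into intervals $V_1,\dots,V_{R+1}$, ending $V_i$ as soon as $\mu(V_i\times\{e_i\})$ reaches $j^{-4}$. In the last interval this value is not reached.

Every length-$j$ word of the form $e_1^{n_1}\cdots e_R^{n_R}$, with $n_i\ge0$, has probability at least $j^{-4j}$. This form includes all words with fewer than $R$ runs. Hence rare words have at least $R$ runs, and we may assume $R\le j$.

Except with probability $(j-1)(R+1)j^{-4}\le j^{-2}$, each of the $j-1$ examples has label $1-e_i$, where $V_i$ is its interval. By Equation 3, the exceptional event contributes at most 1. It remains to bound the sum when these examples are always labeled in this way. Let $n_i$ be the number of them in $V_i$.

*Many intervals: $R+1>16j/\log j$.* At least half of the intervals have length at most $(\log j)/(8j)$, and each of these is empty with probability at least $j^{-1/4}$. The number $Q$ of empty intervals thus has mean at least $8j^{3/4}/\log j\ge5\sqrt j$. Its variance is at most its mean, because the emptiness events are negatively correlated.

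An insertion adds at most two runs, so a rare word requires $Q\le3$. By Chebyshev's inequality this has probability at most $4/\mathbb EQ\le j^{-1/2}$. Equation 3 bounds its contribution by 2.

*Few intervals: $R+1\le16j/\log j$.* Condition on the counts $n_i$. If $s$ has relative position $x$ in $V_i$, then exactly $l$ examples of $V_i$ precede it with probability $B_{n_i,l}(x)$, where $B_{q,l}(x)=\binom ql x^l(1-x)^{q-l}$. The counts and $(i,l,y)$ determine the word. Beta integrals give
$$\sum_{l=0}^q\|B_{q,l}\|_2^2=\frac{4^q\,q!^2}{(2q+1)!}=\prod_{i=1}^q\frac{2i}{2i+1}\le(q+1)^{-1/2},$$
so $\sum_l\|B_{q,l}\|_2\le(q+1)^{1/4}$. By the triangle inequality and two applications of Cauchy–Schwarz, the sum over all words is at most
$$2\,\mathbb E\sum_i|V_i|^{1/2}(n_i+1)^{1/4}\le2\big((R+1)(j+R)\big)^{1/4}\le C\sqrt j\,(\log j)^{-1/4}.\qquad∎$$

*Proof of the upper bound in Theorem 2.* If $\tau_j\le1/4$, Lemma 1 gives $\|\hat P(w)-P(w)\|_2\le3\tau_j$ and $\|\sum_{u\ge2}T_u(w)\|_2\le4\tau_j^2$. Using $\hat P_-\le|\hat P-P|$ for all words, Lemma 3 yields
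$$\Delta_j\le2\tau_j+2^{j+2}\tau_j^2. \tag{4}$$
Using instead $\hat P_-\le(\hat P-P)^2/P$ for words that are not rare, it yields, for $j\ge2$,
$$\Delta_j\le C\tau_j(\log j)^{-1/4}+9\cdot2^jj^{4j}\tau_j^2. \tag{5}$$

For a large constant $C_1$, take
$$L=\lfloor\sqrt{\log k}\rfloor,\quad n=\lceil K/L\rceil,\quad J=\lfloor\tfrac12\log_2k\rfloor,\quad m=\Big\lceil\frac{C_1k^2L}{\delta^2\varepsilon^2\sqrt{\log L}}\Big\rceil .$$
Then $\tau_j\le j^{3/2}/k$, so Equation 4 gives $\Delta_j\le3\tau_j$ for all $j\le J$. Split the expected error of a cell according to its count.

- If $j<\sqrt L$, then $\Delta_j\le3\tau_LL^{-3/4}$.
- If $\sqrt L\le j\le12L$, then $2^jj^{4j}=k^{o(1)}$, and Equation 5 gives $\Delta_j\le C\tau_L(\log L)^{-1/4}$.
- Each count $12L<j\le J$ has probability at most $2^{-j}$ by Equation 1. Together these contribute at most $C\tau_1=C\tau_LL^{-3/2}$.
- Counts above $J$ have probability at most $(2eL/J)^J=o(k^{-2})$.

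The total error is at most
$$Cn\tau_L(\log L)^{-1/4}+o(1/k)\le C\varepsilon/\sqrt{C_1}+o(1/k)\le\varepsilon/2 .$$
The sample size is $O(nm)$, and $\log L=\Theta(\log\log k)$. ∎

*Proof of the lower bound in Theorem 2.* We build a classifier whose word reveals the location of a single misplaced negative. We then show that a converter with too little data cannot place that negative correctly.

*Step 1: the family.* Let $f$ be uniform on $[0,k/2]$. Any function $p$ with values in $[0,1]$ and average $\alpha$ defines a pair $f_1=pf/\alpha$, $f_0=(1-p)f/(1-\alpha)$. For this pair,
$$\frac gf=1+\frac{\delta\,(p-\alpha)}{\alpha(1-\alpha)}. \tag{6}$$
For a large absolute constant $C_0$, set
$$\ell=C_0\log\log k,\qquad B=\Big\lfloor\frac{\min\{\alpha,1-\alpha\}\,k}{16\ell}\Big\rfloor,$$
$$G=\lceil\log_2k\rceil,\qquad H=3G(G+1)+1,\qquad M=2H+2 .$$
Let $\sigma_1,\dots,\sigma_B$ be bits whose substrings of length $G$ are all distinct. An initial segment of a de Bruijn (1946) sequence has this property.

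Lay out $B$ *sections* from left to right. Section $b$ consists of a positive block of length $\ell$, where $p=1$, followed by a negative block, where $p=0$. The negative block has length $\ell$ if $\sigma_b=0$ and $4\ell$ if $\sigma_b=1$.

Let $h=1000\sqrt\ell$. In the middle half of each positive block with $2M<b\le B-2M$, place $2\lfloor\ell/(4h)\rfloor$ disjoint *slots* of width $h$. Call the middle half of a slot its *bin*. Group the bins into $d$ ordered pairs, so that $dh=\Theta(k)$. Put
$$\nu=10^4\varepsilon\le10^{-4},\qquad t=\nu/(dh)=\Theta(\varepsilon/k).$$
For $\theta\in\{0,1,2\}^d$, lower $p$ to $1-\theta_it$ on the first bin of pair $i$ and to $1-(2-\theta_i)t$ on the second. This lowers $\int p$ by $\nu$ for every $\theta$. Fill the rest of the axis with one final section, whose two block lengths make the average of $p$ equal to $\alpha$. These lengths do not depend on $\theta$.

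*Step 2: a decoder.* Given a word of length $k$, keep a uniformly random subset of its letters of $\mathrm{Poisson}(k/2)$ size, capped at $k$. For the true word, the result is within $e^{-ck}$ in total variation of the word of two independent Poisson processes: positives with intensity $p$ and negatives with intensity $1-p$. We analyze this Poisson model. Call the negatives that fall in bins *strays*. Their number $T$ is $\mathrm{Poisson}(\nu)$, and they are independent of all other points.

A *0-run* is a maximal run of zeros. Its *bit* is 1 if it is longer than $2\ell$, and 0 otherwise. A *flag* $(x,b)$ consists of a 0-run $x$ of length one and an index $M<b\le B-M$ such that

- the $M$ 0-runs before $x$ have bits $\sigma_{b-M},\dots,\sigma_{b-1}$, and
- the $M$ 0-runs after $x$ have bits $\sigma_b,\dots,\sigma_{b+M-1}$.

If there is exactly one flag $(x,b)$, let $Y$ be the length of the run of ones just before $x$. The decoder outputs $i$ if offset $Y$ in positive block $b$ lies in the first slot of pair $i$. In all other cases it outputs nothing.

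*Step 3: the decoder finds the stray.* Call section $b\le B$ *good* if its positive block contains a positive, its negative block contains at least two points, and the latter number exceeds $2\ell$ exactly when $\sigma_b=1$. These events are independent. Each fails with probability at most $Ce^{-c\ell}\le(\log k)^{-3}$, by the choice of $C_0$.

Let $\mathcal G$ be the event that every $H$ consecutive sections include $G+1$ consecutive good ones. Each such window contains $3G$ disjoint stretches of $G+1$ sections that avoid the final section. Each stretch is entirely good with probability at least $1/2$. Hence $\Pr(\mathcal G^c)\le k2^{-3G}\le k^{-2}$.

**Claim.** *If $\mathcal G$ holds, $T\le1$ and $(x,b')$ is a flag, then there is a stray within $2M$ sections of $x$.*

To prove this, assign each 0-run to the section in which it starts. A section receives at most one run, or at most two if it contains the stray. Any $M$ consecutive 0-runs therefore span at least $2H+1$ sections. These include $H$ consecutive sections without a stray, and so $G+1$ consecutive good sections without a stray. The negative blocks of the first $G$ of them are consecutive complete 0-runs among our $M$, with the correct bits. Substrings of length $G$ are distinct, so the flag matches these runs to their true section indices.

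Apply this on both sides of $x$. We obtain a run before $x$ and a run after $x$, matched to their true indices $a$ and $a'$, with $a'-a<2M$. Counting both of them and $x$, there are $a'-a+2$ runs from one to the other. They start in only $a'-a+1$ sections, so one of these sections contains a stray. This proves the claim.

If $\mathcal G$ holds and $T=0$, the decoder therefore outputs nothing. Now suppose $T=1$, with the stray at offset $y$ in positive block $b$. Since $M=O(\log^2k)$, the following all hold with conditional probability $1-o(1)$:

- the event $\mathcal G$ occurs;
- all sections within $2M$ of $b$ are good;
- the stray has a positive on each side within its block.

Then the stray and $b$ form a flag. The stray is the only 0-run of length one in these sections, so the claim and the distinctness of substrings show that this flag is unique.

In this situation $Y$ equals the number of positives before the stray in its block. That number is Poisson with mean in $[y-2t\ell,y]$. It differs from $y$ by $h/4$ or more with probability at most $32\ell/h^2=32\cdot10^{-6}$. Thus, given $T=1$, the decoder identifies the slot of the stray except with probability at most $10^{-4}$.

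Let $Z_i$ count the strays in the first bin of pair $i$, so that $\mathbb EZ_i=\theta_i\nu/(2d)$. Separate the cases $T=0$, $T=1$ and $T\ge2$, using $T+1\le\frac32T(T-1)$ in the last. This gives
$$\mathbb E\sum_i\big|\mathbf 1\{\text{output is }i\}-Z_i\big|\le k^{-2}+2\cdot10^{-4}\nu+\tfrac32\nu^2 .$$

Suppose a converter has error at most $\varepsilon$, and let $S_\theta(i)$ be the probability that the decoder outputs $i$ on the converted word. Adding $2\varepsilon+2e^{-ck}$ to the last bound and using $\varepsilon\ge1/k$, we obtain for every $\theta$
$$\sum_i\Big|S_\theta(i)-\frac{\theta_i\nu}{2d}\Big|\le10^{-3}\nu. \tag{7}$$

*Step 4: an interpolation inequality.* Let $\rho=t\delta/(\alpha(1-\alpha))$, and suppose
$$N\le\frac{\alpha k}{12h\rho^2}. \tag{8}$$
Fix $i$ and all other coordinates of $\theta$. Write $g^x$ and $S^x$ for $g$ and $S_\theta(i)$ when $\theta_i=x$. The three densities agree outside the two bins of pair $i$, and $g^1=(g^0+g^2)/2$. On these bins, Equation 6 gives $1\le g^1/f\le1/\alpha$ and $|g^2-g^1|\le\rho g^1$. Hence $g^1\le e^{\rho^2}\sqrt{g^0g^2}$ there.

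Under $g^1$, the number of points of $X_1$ in the two bins has mean at most $2hN/(\alpha k)\le\rho^{-2}/6$. By a Chernoff bound, it exceeds $\rho^{-2}$ with probability at most $2^{-1/\rho^2}$. When it does not, the likelihood of the data under $\theta_i=1$ is at most $e$ times the geometric mean of the other two likelihoods. Integrating the probability of output $i$ given the data, and applying Cauchy–Schwarz, gives
$$S^1\le e\sqrt{S^0S^2}+2^{-1/\rho^2}.$$

Let $\theta$ be uniform, and put $s_x=\sum_i\mathbb E[S_\theta(i)\mid\theta_i=x]$. Since $\rho=O(1/k)$, another application of Cauchy–Schwarz gives
$$s_1\le e\sqrt{s_0s_2}+o(\nu).$$
However, Equation 7 gives $|s_x-x\nu/2|\le0.003\nu$. The left side is then at least $0.497\nu$ and the right side is at most $0.15\nu+o(\nu)$, a contradiction. So Equation 8 fails, and
$$N>\frac{\alpha k}{12h\rho^2}\ge\frac{c\,k^3}{\delta^2\varepsilon^2\sqrt{\log\log k}} .$$
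The distribution $f$ is the same throughout the family, so unlabeled data do not affect the argument. ∎

### 3.4 The case of a concave ROC curve

The ROC curve is concave exactly when $f_1/f_0$ is nondecreasing in the score. This holds in particular for every optimal ranking. Such a classifier may have regions containing only one class, but they cannot alternate.

**Theorem 3.** *Let $\mathcal C$ consist of all pairs with a concave ROC curve. For fixed $\varepsilon\le\varepsilon_0$,*
$$N_{\mathcal C}(k,\varepsilon)=\Theta(k^2/\delta^2),$$
*where the constants and the threshold on $k$ may also depend on $\varepsilon$.*

Here the converter corrects the label frequencies, makes them monotone and samples from the result. It is a close relative of the indirect method of Jain, White, and Radivojac (2017). The proof is in the Appendix.

### 3.5 The case of estimated proportions

**Proposition 4.** *Run any of the converters above with estimates $0<\hat\alpha\le\alpha$ and $\beta\le\hat\beta\le1$ obtained from separate data, and let $\hat\delta=\hat\beta-\hat\alpha$. Its error is at most $\varepsilon+2k(\hat\delta-\delta)/\delta$.*

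*Proof.* The distributions $f$ and $g$ are exact mixtures, with proportions $\hat\alpha$ and $\hat\beta$, of
$$\hat f_1=\frac{(1-\hat\alpha)g-(1-\hat\beta)f}{\hat\delta},\qquad\hat f_0=\frac{\hat\beta f-\hat\alpha g}{\hat\delta}.$$
Expanding shows that $\hat f_y$ is a convex combination of $f_y$ and $f_{1-y}$, with weight at most $(\hat\delta-\delta)/\delta$ on the latter. The ratio $\hat f_1/\hat f_0$ is an increasing function of $f_1/f_0$ and inherits the bound $\Lambda$, so the new pair stays in the same class. The converter therefore reproduces its word within $\varepsilon$. Each of the $k$ labeled examples differs in law from a true one by at most $(\alpha-\hat\alpha)+(\hat\delta-\delta)/\delta$. ∎

Suppose that $\delta$ and $\varepsilon$ are fixed and the proportions can be estimated at rate $N^{-1/2}$. Conservative confidence limits then preserve the orders of the upper bounds in Theorems 2 and 3.

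## 4 Related work

### Evaluation metrics

Corrections of error rates and AUC for contaminated samples appear in Scott, Blanchard, and Handy (2013), Menon et al. (2015), and Jain, White, and Radivojac (2017). Claesen et al. (2015) bound the true curves. Ramola, Jain, and Radivojac (2019) treat further measures, and Kumagai et al. (2026) treat partial AUC. Schultheis and Babbar (2021) use products of unbiased weights, as our $\hat P$ does, for losses that do not decompose over labels. These works estimate or bound specified quantities. We know of no earlier bounds for reproducing the distribution of an entire evaluation. Random words of the kind used here were studied by Choi and Evans (2017).

### Comparison of clean and corrupted data

Van Rooyen and Williamson (2015) ask how clean and corrupted samples should be traded against each other. In their risk bounds, an invertible corruption changes only constants. Theorems 2 and 3 show that no constant exchange rate covers all evaluation problems.

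Our definition of a converter follows Le Cam (1964). It is related to sampling correctors (Canonne, Gouleakis, and Rubinfeld 2018) and to sample amplification (Axelrod et al. 2022), both of which can be easier than learning the distribution. The role of overlap parallels the need for slack in Bernoulli factories (Keane and O'Brien 1994). Step 4 is a quantitative instance of the known obstruction to nonnegative unbiased estimation (Jacob and Thiery 2015).

### Class prior and noise estimation

The proportions are identifiable only under additional conditions, such as mutual irreducibility (Scott, Blanchard, and Handy 2013). Bounded likelihood ratios violate that condition, so Theorem 1 is intended for proportions known from another source. All our lower bounds hold with known proportions, and thus describe a difficulty separate from estimating them.

## 5 Conclusions

Positive-unlabeled data can replace a labeled test set for every rank-based evaluation of a fixed classifier. The cost is nearly linear for overlapping classes, quadratic for concave ROC curves, and of order $k^3/\sqrt{\log\log k}$ in general. The large costs arise only when the whole evaluation must be reproduced; a single measure such as AUC can be much cheaper.

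These results are theoretical, and the constants have not been tuned for practice. They do not cover measures that use numerical score values, such as calibration error, or paired comparisons of several classifiers. The exact logarithmic factor in Theorem 1 remains open.

## Appendix

### Upper bound in Theorem 3

Form cells as in Algorithm 1, with $n=\lceil C_2K/\varepsilon^2\rceil$ for a large constant $C_2$ and $m=\lceil n/\delta^2\rceil$. Condition on the boundaries. Let $Y_b$ be the average of $\phi_1(z)$ in cell $b$. These averages are independent, with variances at most $1/n$. Their means $q_b$ are the cell averages of $p_1$ and are nondecreasing.

Write $\bar Y_{u,v}$ for the average of $Y_u,\dots,Y_v$. Let $\hat q_b$ be the isotonic regression estimate
$$\min_{v\ge b}\max_{u\le b}\bar Y_{u,v}=\max_{u\le b}\min_{v\ge b}\bar Y_{u,v},$$
clipped to $[0,1]$. Give each placeholder in cell $b$ an independent $\mathrm{Bernoulli}(\hat q_b)$ label. We show, by the standard maximal-inequality method (Zhang 2002), that
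$$\sum_b\mathbb E\big(\sqrt{\hat q_b}-\sqrt{q_b}\big)^2\le C. \tag{9}$$

Let $a_i=i^2/n$. The indices with $q_b\in[a_{i-1},a_i)$ form an interval $[b_-,b_+]$. Choosing $v=b_+$ in the first formula and $u=b_-$ in the second gives
$$a_{i-1}-\xi_-\le\hat q_b\le a_i+\xi_+ .$$
Here $\xi_+$ is the largest absolute average of the noise $Y-q$ over intervals $[u,b_+]$ with $u\le b$, and $\xi_-$ is defined symmetrically. These intervals have length at least $l_\pm=|b_\pm-b|+1$. Doob's inequality on dyadic ranges of lengths gives $\mathbb E\xi_\pm^2\le16/(nl_\pm)$.

We have $\sqrt{a_i}-\sqrt{a_{i-1}}=n^{-1/2}$. Also, for $x\ge0$ and $a>0$,
$$(\sqrt x-\sqrt a)^2\le\min\{|x-a|,\,(x-a)^2/a\}\le|x-a|^{7/4}a^{-3/4}.$$
When $i=1$, the estimate cannot fall below $a_0=0$. For every $i$ it follows that
$$\mathbb E\big(\sqrt{\hat q_b}-\sqrt{q_b}\big)^2\le\frac Cn+C\Big(\frac n{i^2}\Big)^{3/4}\sum_\pm(nl_\pm)^{-7/8}.$$
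Since $\sum_{l\le n}l^{-7/8}\le8n^{1/8}$, the second term sums to at most $Ci^{-3/2}$ over $[b_-,b_+]$. Summing over $i$ proves Equation 9. By symmetry, it also holds for $1-\hat q_b$ and $1-q_b$.

Let $\lambda^*$ be the largest cell mass. Equation 1 with $u=n$ gives $\mathbb E\lambda^*\le4/n$. Because $p_1$ is monotone, replacing it by its cell averages changes the law of one example by at most $\lambda^*$. Replacing $q$ by $\hat q$ then costs expected squared Hellinger distance at most $C\lambda^*$ per example. Squared Hellinger distance is subadditive over independent examples, so the total error is at most
$$4K/n+C\sqrt{K/n}\le\varepsilon/2 .$$
The sample size is $O(nm)=O(k^2/(\delta^2\varepsilon^4))$. ∎

### Lower bounds in Theorems 1 and 3

In each case we give two pairs in the class whose word laws are at distance at least $0.9$. A converter with error $\varepsilon_0$ forces the two data laws to be at distance greater than $1/2$. If the $\chi^2$ divergence per observation is at most $v$ in both samples, this requires $N\ge c/v$.

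For Theorem 1, let $f$ be uniform on $[0,1]$. Compare $p\equiv\alpha$ with $p=\alpha-t$ on the left half and $p=\alpha+t$ on the right half, where $t=C/\sqrt k$. Both likelihood ratios lie in $[1/2,2]$. For large $C$, the difference between the numbers of ones in the two halves of the word separates the two laws. Equation 6 gives $v=O(t^2\delta^2)$, so $N\ge ck/\delta^2$.

For Theorem 3, let $f_0$ and $f_1$ be uniform on $[0,1]$ and $[1,2]$. Their word is always sorted. Compare them with
$$f_0'=(1-t)f_0+tf_1,\qquad f_1'=(1-t')f_1+t'f_0,\qquad t=\frac{3}{(1-\alpha)k},$$
where $t'=O(t)$ is chosen below. This pair also has a concave ROC curve. Its word is unsorted with probability at least $1-e^{-3}-o(1)\ge0.9$.

If $\delta>(1-\alpha)/2$, take $t'=0$. The weights of $f_1$ in the two samples become $\alpha+t(1-\alpha)$ and $\beta+t(1-\beta)$, so $v\le t^2/\alpha=O(t^2\delta^2)$.

Otherwise take $t'=t(1-\alpha)/\alpha$. The weights become $\alpha$ and $\beta-t\delta/\alpha$. Since $\beta(1-\beta)\ge\alpha(1-\alpha)/2$, again $v=O(t^2\delta^2)$.

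In both cases $N\ge ck^2/\delta^2$. ∎
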